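# Weighted Cascade Extended State Observer with Asymptotically Minimax Accuracy under Bounded Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cascade extended state observer (ESO) of Łakomy and Madonski estimates the state and the total disturbance of an integrator chain from a noisy output. Its known error bounds establish stability, but do not show what extra levels can gain. This work studies the worst-case steady-state error when the noise and one derivative of the total disturbance are bounded. For the original observer, with bandwidth ratios at least a fixed $\alpha>1$, the error is determined up to constants independent of the number of levels $p$. The bandwidths are then placed in arithmetic progression and the levels are combined with constant weights, both tuned to the ratio of the two bounds. For every plant order, the error of each component becomes at most $1+O(p^{-2})$ times the least error possible for a causal estimator. For the unmeasured components this rate is optimal: no observer with $N$ states and continuous, locally Lipschitz dynamics, even a nonlinear or time-varying one, achieves a factor below $1+cN^{-2}$. For these components, a fixed increasing sequence of bandwidths can approach the limit if and only if the sum of its reciprocals diverges. Transients and the size of the weights are not estimated.

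## 1. Introduction

In active disturbance rejection control (ADRC [3]), everything that separates a plant from a chain of integrators is collected into one signal, the *total disturbance*. An extended state observer (ESO), usually tuned by a single bandwidth [4], estimates this signal so that the controller can cancel it. Whatever the observer misses acts directly on the controlled system.

A larger bandwidth follows the disturbance more closely, but passes more sensor noise. For a single high-gain observer this compromise was quantified in [5]. Attempts to improve it include low-power structures [6], sliding modes [7], weighted or parallel banks of observers [8, 9], and nested observers [10]. Łakomy and Madonski [1] introduced a cascade of $p$ ESOs whose bandwidths grow by a factor $\alpha>1$. They proved that its error is input-to-state stable (ISS), and left the choice of $p$ and of the tuning open. A closed-loop analysis for second-order plants and hardware experiments followed in [2]. Frequency-domain comparisons can be found in [2, 11].

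These results do not tell how accurate a cascade can be. The bound of [1] grows exponentially with $p$, and that of [2] contains a Lyapunov matrix whose dependence on $p$ and $\alpha$ is not estimated. The ultimate limit, on the other hand, is known. No causal estimator can beat a bound given by the Landau–Kolmogorov constant of the half-line [14]; see Seeber and Haimovich [12, 13], who also construct differentiators that are optimal among the exact ones. The bound is attained by the linear formulas of optimal recovery theory [15, 16]. Such formulas use pure delays of the measurement, so they are not finite-dimensional observers.

This gap motivates the present work. For every plant order, with bounded noise and a bounded derivative of the total disturbance, the following results on the worst-case steady-state error are proved.

- The ISS estimate of [1] is replaced, for the same observer, by a two-sided estimate whose constants do not depend on $p$ (Theorem 1).
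- With arithmetic bandwidths and a weighted output, both tuned to the ratio of the two bounds, the same observer equations come within a factor $1+O(p^{-2})$ of the limit, in all components at once (Theorem 2).
- In the unmeasured components, no observer with continuous, locally Lipschitz dynamics approaches the limit at a better rate in terms of its number of states (Theorem 3).
- In those components, a fixed increasing sequence of bandwidths $\omega_i$ can approach the limit exactly when $\sum 1/\omega_i=\infty$. Geometric tuning with a fixed ratio stays away from it for all weights (Theorem 4).

To the author's knowledge, the dependence of the best achievable error on the observer dimension has not been determined before.

*Notation.* Vector components are indexed from $0$, and $\mathbf e_0,\dots,\mathbf e_n$ is the standard basis of $\mathbb R^{n+1}$. The total variation of a measure $\mu$ is $\|\mu\|$. For a stable proper transfer function $H$, $\|H\|_1$ is the total variation of its impulse response. This norm is submultiplicative, and $|H(s)|\le\|H\|_1$ for $\operatorname{Re}s\ge0$. A bound on $f^{(m)}$ means that $f^{(m-1)}$ is Lipschitz with that constant. The set $\mathcal D$ consists of the restrictions to $[0,\infty)$ of smooth compactly supported functions on $\mathbb R$. We fix $\chi\in\mathcal D$ with $0\le\chi\le1$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

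## 2. Preliminaries: cascade ESO

Let us first recall the setting of [1]. A plant of order $n\ge1$ is written as
$$
x^{(n)}=\hat g u+d,\qquad y=x+w, \tag{1}
$$
where $u$ is a known, locally bounded input, $\hat g\neq0$ is a known constant, $d$ is the total disturbance and $w$ is the noise. The extended state is $z=[x\ \dot x\ \dots\ x^{(n-1)}\ d]^\top$.

**Assumption 1.** The noise is measurable and $|w(t)|\le r_w$, where $r_w>0$.

**Assumption 2.** Along the trajectory, $|d^{(q)}(t)|\le r_d$, where $q\ge1$ is an integer and $r_d>0$.

**Remark 1.** The assumptions of [1] enter its proof only through these two bounds, with $q=1$. As in [1], $u$ may be generated by feedback, and the bound on the disturbance is a hypothesis on the resulting trajectory.

Put $\ell=n+1$ and $m=n+q$. For bandwidths $0<\omega_1<\dots<\omega_p$, the cascade ESO is
$$
\dot\xi_i=A\xi_i+\mathbf e_{n-1}\Big(\hat gu+\sum_{j<i}\xi_{j,n}\Big)+l_i(\xi_{i-1,0}-\xi_{i,0}),\qquad i=1,\dots,p. \tag{2}
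$$
Here $\xi_i\in\mathbb R^{\ell}$, $\xi_{0,0}=y$, $A$ is the upper shift matrix, and $l_i=[\binom\ell1\omega_i\ \dots\ \binom\ell\ell\omega_i^\ell]^\top$. The estimate available after level $i$ is
$$
\hat z_i=\xi_i+\mathbf e_n\sum_{j<i}\xi_{j,n}. \tag{3}
$$
The original design takes $\omega_i=\alpha^{i-1}\omega_1$, and its state selector outputs $\hat z_p$.

We measure an estimate $\hat z$ by its worst-case steady-state errors
$$
\mathcal E_k=\sup\ \limsup_{t\to\infty}\big|\mathbf e_k^\top(z(t)-\hat z(t))\big|,\qquad 0\le k\le n,
$$
where the supremum is over all trajectories of (1) satisfying Assumptions 1 and 2. For $q=1$, the result of [1] gives $\mathcal E_k\le c_1r_d+c_2r_w$. Its constants come from a recursion that loses a factor larger than $\alpha^n$ at every level.

The benchmark for these errors is defined by the Landau–Kolmogorov constant
$$
C_{m,k}=\max\{f^{(k)}(0):\ |f|\le1,\ |f^{(m)}|\le1\text{ on }[0,\infty)\}. \tag{4}
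$$
The constraints bound all intermediate derivatives [14], so the maximum is attained, by the Arzelà–Ascoli theorem. A maximizer is called *extremal*. We put
$$
\mathcal E_k^*=C_{m,k}\,r_w^{1-k/m}r_d^{k/m},\qquad \omega_*=(r_d/r_w)^{1/m}.
$$

By a *formula* we mean a finite signed measure $\mu$ on $[0,\infty)$ and a function $\phi\in L^1(0,\infty)$ such that
$$
f^{(k)}(0)=\int f\,d\mu+\int_0^\infty\phi f^{(m)}d\tau\qquad\text{for all } f\in\mathcal D. \tag{5}
$$
Its *cost* is $\|\mu\|+\|\phi\|_1$, and it is *optimal* if the cost is minimal. A *contact point* of an extremal $f_*$ is a point $\tau$ with $|f_*(\tau)|=1$. It is *regular* if $\tau>0$ and $1-|f_*(\theta)|\ge c(\theta-\tau)^2$ near $\tau$ for some $c>0$. The following facts are proved in Appendix A.

**Lemma 1.** *Let $0\le k\le n$.*

*(a) Optimal formulas exist and have cost $C_{m,k}$. If the costs of a sequence of formulas tend to $C_{m,k}$, a subsequence of their measures converges weak-∗ to the measure of an optimal formula.*

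*(b) There is $\gamma>0$, depending only on $m$, such that every optimal formula satisfies $\int e^{\gamma\tau}(d|\mu|+|\phi|d\tau)<\infty$. For such a formula, (5) holds whenever $f^{(m)}$ is bounded.*

*(c) If $k\ge1$, the measure of every optimal formula has an atom in $(0,\infty)$.*

*(d) If $k\ge1$, there are an extremal $f_*$ and a function $f_1\in\mathcal D$, with $|f_1^{(m)}|\le1$ and $f_1^{(k)}(0)>C_{m,k}$, such that*
$$
\Theta=\{\tau\ge0:\ |f_*(\tau)|=1\le|f_1(\tau)|\}
$$
*is a finite set of regular contact points.*

## 3. Main result: weighted cascade ESO

### 3.1. Concept

Each level of the cascade adds a correction $\hat z_i-\hat z_{i-1}$ to the previous estimate. We leave (2) unchanged and weight these corrections with constant matrices $W_i\in\mathbb R^{\ell\times\ell}$:
$$
\hat z=\hat z_1+\sum_{i=2}^pW_i(\hat z_i-\hat z_{i-1}). \tag{6}
$$
The original selector is the case $W_i=I$.

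The error of (6) does not depend on $u$. Indeed, let $z^u$ be the response of the extended state to $u$, with $d=0$ and zero initial conditions. Subtracting $z^u$ from $z$ and from every $\xi_i$, and $z_0^u$ from $y$, removes $u$ from (1) and (2) and preserves $z-\hat z$. We therefore set $u=0$, so that $z_k=x^{(k)}$ and $|x^{(m)}|\le r_d$.

The state matrix of (2) is block triangular, with characteristic polynomial $\Delta(s)=\prod_i(s+\omega_i)^\ell$. Let $H$ be the transfer function from $y$ to component $k$ of (6). Split $x$ into its Taylor polynomial of degree $m-1$ and the $m$-fold integral of $x^{(m)}$.

If $s^k-H$ does not vanish to order $m$ at $s=0$, some such polynomial produces a nonzero steady-state error. It can be scaled freely, so $\mathcal E_k=\infty$. Otherwise, up to exponentially decaying terms, the error is the response of $(s^k-H)/s^m$ to $x^{(m)}$ minus the response of $H$ to $w$. Hence
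$$
\mathcal E_k=r_w\|H\|_1+r_d\Big\|\frac{s^k-H}{s^m}\Big\|_1\qquad\text{if }H=s^k+O(s^m). \tag{7}
$$
To see that equality holds, take times $t_j$ whose gaps tend to infinity. On $(t_{j-1},t_j]$, give $x^{(m)}$ and $-w$ full amplitude and the signs of the respective impulse responses at $t_j-t$.

Let us now find which functions $H$ are available. Write
$$
L_i=\frac{\omega_i}{s+\omega_i},\qquad S_i=\frac{s}{s+\omega_i},\qquad B_{i,j}=\binom\ell jL_i^jS_i^{\ell-j},
$$
$$
M_i=1-L_i^\ell-S_i^\ell=\sum_{j=1}^nB_{i,j},\qquad P_i=M_1\cdots M_i,\qquad P_0=1.
$$
Let $H_{i,k}$ and $E_i$ be the transfer functions from $y$ to $\hat z_{i,k}$ and to $\xi_{i-1,0}-\xi_{i,0}$. By (2) and (3),
$$
H_{i,0}=1-\sum_{j\le i}E_j,\qquad sH_{i,k}=H_{i,k+1}+\tbinom{\ell}{k+1}\omega_i^{k+1}E_i\quad(k<n),\qquad sH_{i,n}=\sum_{j\le i}\omega_j^\ell E_j .
$$
The first two relations give
$$
H_{i,k}=s^k\Big(1-\sum_{j<i}E_j\Big)-D_{i,k}E_i,\qquad D_{i,k}=\sum_{j=0}^k\binom\ell j\omega_i^js^{k-j}. \tag{8}
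$$
The third then becomes $(s+\omega_i)^\ell E_i=s^\ell-\sum_{j<i}(s^\ell+\omega_j^\ell)E_j$. By induction the right-hand side equals $s^\ell P_{i-1}$, so
$$
E_i=S_i^\ell P_{i-1}. \tag{9}
$$
In particular, $H_{i,k}=s^k+O(s^\ell)$.

For $j<i$ and $\rho=\omega_i/\omega_j>1$, the numerator of $M_j(-\omega_i)$ is proportional to $(1-\rho)^\ell-(-\rho)^\ell-1$. This is nonzero because $\rho^\ell-(\rho-1)^\ell>1$. Thus $E_i$ has a pole of order exactly $\ell$ at $-\omega_i$, where the lower levels have no pole. A nontrivial combination of $D_{i,0},\dots,D_{i,n}$ is a nonzero polynomial of degree at most $n$, and cannot cancel this pole.

Looking at the highest level present in a linear relation, we conclude that the $p\ell$ functions $H_{i,k}$ are linearly independent. They therefore form a basis of the strictly proper functions with denominator $\Delta$. So do the functions $H_{1,j}$ together with the differences $H_{i,j}-H_{i-1,j}$, which are $O(s^\ell)$. When $H=s^k+O(s^\ell)$ is expanded in this second basis, its Taylor coefficients force the first-level part to be $H_{1,k}$. This proves the following.

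**Lemma 2.** *Every real, strictly proper $H$ whose denominator divides $\Delta$ and which satisfies $H=s^k+O(s^\ell)$ is realized by component $k$ of (6), through a choice of row $k$ of the matrices $W_i$.*

### 3.2. Original state selector

Let $W_i=I$ and $\omega_{i+1}\ge\alpha\omega_i$, where $\alpha>1$. From (8), (9) and the identity $1=\sum_{i<p}(L_i^\ell+S_i^\ell)P_{i-1}+P_{p-1}$, we obtain
$$
H_{p,k}=s^k\Big[\sum_{i<p}P_{i-1}L_i^\ell+P_{p-1}\sum_{j>k}B_{p,j}\Big], \tag{10}
$$
$$
s^k-H_{p,k}=s^k\Big[\sum_{i<p}P_{i-1}S_i^\ell+P_{p-1}\sum_{j\le k}B_{p,j}\Big]. \tag{11}
$$
All terms are positive for $s>0$, and each $M_i$ has a simple zero at the origin. Hence (11) vanishes there to order exactly $n+\min\{p,k+1\}$. The error is thus finite if and only if $q\le\min\{p,k+1\}$, which we now assume. Put
$$
\Omega_k=\prod_{j=1}^k\omega_{\min\{j,p\}},\qquad\Omega_0=1.
$$

For an upper bound, expand the $i$-th summand of either bracket, $1\le i\le p$, into monomials in the $L_j$ and $S_j$. The coefficients sum to at most $2^{\ell i}$. Each monomial has $\ell i$ factors, each of norm at most $2$, and contains $L_jS_j$ for every $j<i$. We rewrite it using the identities
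$$
sL_j=\omega_jS_j,\qquad \frac{S_j}{s}=\frac{L_j}{\omega_j},\qquad L_jS_{j'}=\frac{\omega_j}{\omega_{j'}}S_jL_{j'}, \tag{12}
$$
none of which changes the number of factors.

A monomial of (10) contains $L_1\cdots L_{i-1}L_i^{k+1}$. Absorbing $s^k$ into the first $k$ of these factors produces a scalar at most $\Omega_k$.

A monomial of (11) contains $S_1\cdots S_{i-1}S_i^\ell$ if $i<p$, and $S_1\cdots S_{p-1}S_p^{\ell-k}$ if $i=p$. By the condition on $q$, we have $m-k\le\ell$, and both lists have at least $m-k$ factors. Absorbing $s^{k-m}$ into the first $m-k$ of them produces a scalar at most $\omega_1^{k-m}$.

Neither step touches a level above $\ell$. Let $\nu_i=\lfloor\max\{i-1-\ell,0\}/2\rfloor$, and apply the last identity of (12) to the pairs $L_jS_{j+\nu_i}$ with $\ell<j\le\ell+\nu_i$. This produces a further scalar at most $\alpha^{-\nu_i^2}$. Summing over $i$ gives
$$
\|H_{p,k}\|_1\le K_\alpha\Omega_k,\qquad\Big\|\frac{s^k-H_{p,k}}{s^m}\Big\|_1\le K_\alpha\omega_1^{k-m},\qquad K_\alpha=\sum_{i=1}^\infty4^{\ell i}\alpha^{-\nu_i^2}<\infty .
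$$

For a lower bound, we evaluate the same functions on the positive axis. The bracket in (11) contains $S_1^\ell$, so at $s=\omega_1$ the second function is at least $2^{-\ell}\omega_1^{k-m}$. For the first function with $k\ge1$, take $i=\min\{k,p\}$ and $s=\omega_i$. Then $M_j\ge L_jS_j^n\ge2^{-\ell}\omega_j/\omega_i$ for $j<i$, and therefore
$$
H_{p,k}\ge s^kL_i^\ell P_{i-1}\ge2^{-\ell i}\Omega_k .
$$
For $k=0$ we use $H_{p,0}(0)=1$. Substituting into (7), we arrive at the sharp form of the estimate of [1].

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\omega_{i+1}\ge\alpha\omega_i$ with $\alpha>1$, and let $\hat z=\hat z_p$. If $0\le k\le n$ and $q\le\min\{p,k+1\}$, then*
$$
2^{-n\ell}\Big(\frac{r_d}{\omega_1^{m-k}}+\Omega_kr_w\Big)\le\mathcal E_k\le K_\alpha\Big(\frac{r_d}{\omega_1^{m-k}}+\Omega_kr_w\Big),
$$
*where $K_\alpha$ depends only on $n$ and $\alpha$. If $q>\min\{p,k+1\}$, then $\mathcal E_k=\infty$.*

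**Remark 2.** For the total disturbance ($k=n$) and $q\le n+1$, the choice $\omega_i=\alpha^{i-1}\omega_*$ gives an error of the order of $\mathcal E_n^*$ exactly when $p\ge q$. Any number of further levels changes the error by at most a bounded factor.

**Remark 3.** The constant cannot in general be made independent of $\alpha$. For $n=k=2$ and all $\omega_i\to1$, each $M_i$ tends to $3/2$ at $s=\sqrt{-1}$. There $|H_{p,2}|$ tends to $2^{-3/2}\sum_{j=0}^{p-1}(3/2)^j$, which is unbounded in $p$.

### 3.3. General design

We now choose the weights so as to reach the constant in $\mathcal E_k^*$. Measuring time in units of $1/\omega_*$ and the output in units of $r_w$ preserves the form of (2) and (6). It divides the bandwidths by $\omega_*$ and $\mathcal E_k$ by $r_w\omega_*^k$. In all derivations from here on we thus take $r_w=r_d=1$, so that $\mathcal E_k^*=C_{m,k}$.

With $\mu$ and $\phi$ extended by zero, (5) is the distributional identity
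$$
\mu+(-1)^m\phi^{(m)}=(-1)^k\delta_0^{(k)}. \tag{13}
$$
Consequently, if $H=s^k+O(s^m)$, the impulse responses of $(-1)^kH$ and $(-1)^{m+k}(s^k-H)/s^m$ constitute a formula. By (7), its cost is $\mathcal E_k$. The task is to approximate an optimal formula $(\mu,\phi)$ by formulas of this kind.

Let $\mathcal F$ be the set of functions with locally Lipschitz derivative and $|f|,|f'|,|f''|\le(1+\tau)^m$. Suppose that $p\ge m$ and that a linear combination $h$ of $e^{-\omega_1\tau},\dots,e^{-\omega_p\tau}$ satisfies
$$
\|h\|_1\le\|\mu\|+\varepsilon,\qquad\sup_{f\in\mathcal F}\Big|\int fh\,d\tau-\int f\,d\mu\Big|\le\varepsilon. \tag{14}
$$
For $j<m$ we have $\tau^j/j!\in\mathcal F$. By Lemma 1(b), the defects $\varepsilon_j=\int h\,\tau^j/j!\,d\tau-\delta_{jk}$ therefore satisfy $|\varepsilon_j|\le\varepsilon$.

The Vandermonde matrix $[\omega_i^{-j-1}]$, $1\le i\le m$, $0\le j<m$, is invertible. Hence the span of the first $m$ exponentials contains functions $h_0,\dots,h_{m-1}$ biorthogonal to the monomials $\tau^j/j!$. Put $\tilde h=h-\sum_j\varepsilon_jh_j$. The Laplace transform of $(-1)^k\tilde h$ is $s^k+O(s^m)$, and Lemma 2 realizes it.

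Let $(\tilde h\,d\tau,\tilde\phi)$ be the resulting formula. Its kernels decay exponentially, so it holds whenever $f^{(m)}$ is bounded. Take for $f$ the $m$-fold integral of $\operatorname{sign}\tilde\phi$ from $0$. Then $f\in\mathcal F$ and $f^{(k)}(0)=0$, so
$$
\|\tilde\phi\|_1=-\int f\tilde h\,d\tau\le-\int f\,d\mu+O(\varepsilon)=\int\phi f^{(m)}d\tau+O(\varepsilon)\le\|\phi\|_1+O(\varepsilon).
$$
Also $\|\tilde h\|_1\le\|\mu\|+O(\varepsilon)$. We have shown the following.

**Lemma 3.** *If $p\ge m$ and (14) holds, some choice of row $k$ of the weights gives $\mathcal E_k\le C_{m,k}+K\varepsilon$, where $K$ depends only on $m$ and $\omega_1,\dots,\omega_m$.*

Let now $\omega_i=i\sigma$, with $0<\sigma\le\gamma/3$ and $p\ge\max\{m,4\}$. The available exponentials are the powers of $e^{-\sigma\tau}$, so $h$ can be built by polynomial smoothing. We need a polynomial $\kappa(a,b)\ge0$ on $[0,1]^2$, of degree at most $p-4$ in $b$, such that, uniformly in $a\in[0,1]$,
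$$
\int_0^1\kappa\,db=1,\qquad\int_0^1(b-a)\kappa\,db=O(p^{-2}),\qquad\int_0^1(b-a)^2\kappa\,db=O(p^{-2}). \tag{15}
$$

Such a polynomial is obtained from the spherical kernel of Newman and Shapiro [17]. Let $Q$ be the Legendre polynomial of degree $\nu=\lfloor p/2\rfloor-1$, and let $v_*$ be its largest zero. Bruns' inequality [18, Theorem 6.21.2] gives $v_*\ge\cos(\pi/(\nu+\frac12))$, so $1-v_*=O(p^{-2})$. The polynomial $\Phi(v)=(Q(v)/(v-v_*))^2$ has degree at most $p-4$, and $\int_{-1}^1(v-v_*)\Phi\,dv=0$ by orthogonality.

Take a unit vector $\mathbf a\in\mathbb R^3$ with height $2a-1$. Let $\mathbf b$ be a random unit vector whose density on the sphere is proportional to $\Phi(\mathbf a\cdot\mathbf b)$. Surface measure projects onto any axis as a uniform measure, so $\mathbb E(\mathbf a\cdot\mathbf b)=v_*$. By symmetry $\mathbb E\mathbf b=v_*\mathbf a$, and $\mathbb E|\mathbf b-\mathbf a|^2=2(1-v_*)$.

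Write the height of $\mathbf b$ as $2b-1$, and let $\kappa(a,\cdot)$ be the density of $b$. The last two identities give (15). Up to a constant factor, $\kappa$ is the average over $\vartheta\in[0,2\pi]$ of
$$
\Phi\Big((2a-1)(2b-1)+4\sqrt{a(1-a)b(1-b)}\,\cos\vartheta\Big).
$$
Odd powers of the cosine average to zero, so $\kappa$ is a polynomial of the required degree.

We now define
$$
h(t)=\sigma e^{-4\sigma t}\int e^{3\sigma\tau}\kappa(e^{-\sigma\tau},e^{-\sigma t})\,d\mu(\tau). \tag{16}
$$
The integral converges by Lemma 1(b), and $h$ is a combination of $e^{-i\sigma t}$ with $4\le i\le p$.

For $f\in\mathcal F$, put $\Psi(b)=b^3f(-\sigma^{-1}\ln b)$. Then $\Psi''=b\,(6f-5f'/\sigma+f''/\sigma^2)$ is bounded on $(0,1]$, uniformly over $\mathcal F$. The substitution $b=e^{-\sigma t}$, Taylor's formula and (15) give
$$
\int_0^\infty f(t)\,\sigma e^{-4\sigma t}\kappa(a,e^{-\sigma t})\,dt=\int_0^1\Psi(b)\kappa(a,b)\,db=\Psi(a)+O(p^{-2}). \tag{17}
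$$
For $a=e^{-\sigma\tau}$ we have $e^{3\sigma\tau}\Psi(a)=f(\tau)$. Multiply (17) by $e^{3\sigma\tau}$ and integrate against $\mu$. Since $\int e^{3\sigma\tau}d|\mu|<\infty$, this gives the second condition of (14) with $\varepsilon=O(p^{-2})$. Taking $f=1$ and integrating against $|\mu|$ gives the first, because $\kappa\ge0$.

Lemma 3 now applies, with a constant independent of $p$. Different components use different rows of the weights, so the construction can be carried out for all $k$ at once. Returning to the original units, we obtain the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $0<\sigma\le\gamma/3$ with $\gamma$ from Lemma 1, and let*
$$
\omega_i=i\,\sigma\,\omega_*,\qquad i=1,\dots,p,\qquad p\ge\max\{m,4\}.
$$
*There are weights, depending on $r_d$ and $r_w$ only through $\omega_*$, for which the observer (2), (6) satisfies*
$$
\mathcal E_k\le\Big(1+\frac K{p^2}\Big)\,C_{m,k}\,r_w^{1-k/m}r_d^{k/m}\qquad\text{for all }k=0,\dots,n.
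$$
*The constant $K$ depends only on $n$, $q$ and $\sigma$.*

**Remark 4.** The restriction $q\le k+1$ of Theorem 1 has disappeared. Moreover, (7) is convex in the weights and the condition $H=s^k+O(s^m)$ is affine. For given bandwidths, the best weights are thus the solution of a finite-dimensional convex problem.

### 3.4. Optimality of the rate

We next compare the cascade with all observers of the form
$$
\dot\eta=F(t,\eta,u,y),\qquad\hat z=G(t,\eta,u,y),\qquad\eta\in\mathbb R^N,\quad N\ge1. \tag{18}
$$
Here $F$ is continuous and locally Lipschitz in $\eta$, the initial state is fixed, and solutions exist for all $t\ge0$ under Assumptions 1 and 2. The map $G$ is arbitrary.

The idea is to hide a small pattern in the measurement, whose sign the observer cannot remember. The Borsuk–Ulam theorem supplies the pattern, as it does in the theory of nonlinear widths [19].

Let $k\ge1$, and take $f_*$, $f_1$ and $\Theta$ from Lemma 1(d). Choose $\delta,c_0>0$ so that the intervals $I_\tau=[\tau-\delta,\tau+\delta]$, $\tau\in\Theta$, are disjoint, lie in $(0,\infty)$, and satisfy
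$$
0\le f_*(\tau)f_*(\theta)\le1-c_0(\theta-\tau)^2\qquad(\theta\in I_\tau). \tag{19}
$$
Put $f_\lambda=(1-\lambda)f_*+\lambda f_1$ and $b=\|f_1-f_*\|_\infty$.

The points outside the interiors of the $I_\tau$ at which $|f_1|\ge1$ form a compact set, on which $|f_*|<1$. Hence there is $0<\lambda_0\le\min\{1,1/(2b)\}$ such that $|f_\lambda|\le1$ outside the $I_\tau$ for $0\le\lambda\le\lambda_0$. None of these choices depends on the observer. Set
$$
\Lambda=\frac{\pi(N+1)}\delta,\qquad\lambda=\min\Big\{\lambda_0,\frac{2c_0}{b\Lambda^2}\Big\},\qquad a=b\lambda\le\frac12 .
$$

Let $V$ be the span of the functions $\sin(j\pi v/\delta)$, $1\le j\le N+1$, on $[0,\delta]$, extended by zero. Suppose that $\psi\in V$ and $\psi(v_0)=\|\psi\|_\infty=1$. Bernstein's inequality gives $|\psi''|\le\Lambda^2$ on $(0,\delta)$, so
$$
\psi(v)\ge1-\tfrac12\Lambda^2(v-v_0)^2 \tag{20}
$$
on $[0,\delta]$. The right-hand side is then nonpositive at both endpoints, so (20) holds on all of $\mathbb R$. It follows that
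$$
\Big|f_\lambda(\theta)-a\sum_{\tau\in\Theta}f_*(\tau)\psi(v_0+\tau-\theta)\Big|\le1\qquad(\theta\ge0). \tag{21}
$$
Indeed, outside the $I_\tau$ the sum vanishes. On $I_\tau$, the expression inside the absolute value, multiplied by $f_*(\tau)$, is at least $-2a\ge-1$. By (19) and (20), it is at most
$$
1-c_0(\theta-\tau)^2+a-a\big(1-\tfrac12\Lambda^2(\theta-\tau)^2\big)\le1 .
$$

Fix $\beta\in(0,1)$ and put $\tilde f(\theta)=\beta\chi(\theta/R)f_\lambda(\theta)$. All derivatives of $f_\lambda$ up to order $m$ are bounded. For large $R$ we therefore have $|\tilde f^{(m)}|\le1$, and all $I_\tau$ lie in $[0,R]$.

Let $u=0$. Suppose that a trajectory has been constructed up to a time $t_0$ at which $x,\dots,x^{(m-1)}$ vanish. Put $T=t_0+2R$. For $\psi\in V$ with $\|\psi\|_\infty=1$, continue the measurement by
$$
y_\psi(t)=\beta a\sum_{\tau\in\Theta}f_*(\tau)\psi(t-T+\tau),\qquad t\ge t_0 .
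$$
This signal vanishes for $t\ge T$, and it is admissible as pure noise.

The state $\eta(T)$ is a continuous map from the unit sphere of the $(N+1)$-dimensional space $V$ into $\mathbb R^N$. By the Borsuk–Ulam theorem, it takes the same value at some $\psi$ and $-\psi$. After a change of sign, $\psi(v_0)=1$ for some $v_0\in(0,\delta)$. The measurements $\pm y_\psi$ then produce the same estimate at $t_1=T+v_0$.

By (21), these two measurements are consistent on $[t_0,t_1]$ with the two trajectories $x(t)=\pm\tilde f(t_1-t)$, both starting from rest. Their $k$-th derivatives at $t_1$ are opposite and have modulus $\beta f_\lambda^{(k)}(0)$. For one of them, the error at $t_1$ is at least this large.

Keep that trajectory. Continue it, with $w=0$, as its Taylor polynomial of degree $m-1$ at $t_1$ multiplied by $\chi((t-t_1)/R')$. The $m$-th derivative is $O(1/R')$, so for large $R'$ the plant returns to rest admissibly. Repeating the construction indefinitely (a similar repetition is used in [20]) gives $\mathcal E_k\ge\beta f_\lambda^{(k)}(0)$. Letting $\beta\to1$,
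$$
\mathcal E_k\ge C_{m,k}+\lambda\big(f_1^{(k)}(0)-C_{m,k}\big),
$$
and $\lambda$ is at least a constant times $N^{-2}$.

With $\lambda=a=0$, the two measurements coincide. The argument then needs only an extremal function and causality, and it also covers $k=0$. This recovers the known causal bound (cf. [13, Proposition 4.6]) for the present error criterion. In summary:

**Theorem 3.** *Under Assumptions 1 and 2, every deterministic causal estimator has $\mathcal E_k\ge\mathcal E_k^*$ for $0\le k\le n$. There is $c>0$, depending only on $n$ and $q$, such that every observer of the class (18) has*
$$
\mathcal E_k\ge\Big(1+\frac c{N^2}\Big)\mathcal E_k^*\qquad\text{for }1\le k\le n.
$$

**Remark 5.** The cascade has $N=(n+1)p$ states. For $1\le k\le n$, the least relative excess error in the class (18) is therefore of exact order $N^{-2}$ as $N\to\infty$, and the linear observer of Theorem 2 attains this order. Discontinuous right-hand sides are not covered by the second claim of Theorem 3.

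### 3.5. Selection of the bandwidths

It remains to decide which bandwidths allow the limit to be approached. Let $1\le k\le n$, and fix an infinite sequence $0<\omega_1<\omega_2<\cdots$. The infimum of $\mathcal E_k$ over the weights is nonincreasing in $p$. The reasoning below is modelled on the Müntz–Szász theorem [21].

Suppose first that $\sum1/\omega_i=\infty$. Then the exponentials $e^{-\omega_i\tau}$ span a dense subspace of $L^1((1+\tau)^md\tau)$. Indeed, a functional that annihilates them is given by a function of polynomial growth. Its Laplace transform is bounded and analytic for $\operatorname{Re}s>\omega_1/2$, and its zeros $\omega_i$ violate the Blaschke condition. So it vanishes identically.

Convolving an optimal $\mu$ with the uniform density on $[0,\varepsilon]$ does not increase its norm. It changes $\int f\,d\mu$ by $O(\varepsilon)$, uniformly over $\mathcal F$. Approximating the result by an exponential sum in the weighted space gives (14) with an arbitrarily small tolerance. By Lemma 3, the best error tends to $C_{m,k}$.

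For the converse, let $H$ be realized by (6). The function $H(s)\prod_{i\le p}\big(\frac{s+\omega_i}{s-\omega_i}\big)^\ell$ is analytic in the closed left half-plane and vanishes at infinity. By the maximum principle, it is bounded there by $\|H\|_1$. On the rays $s=\rho e^{\pm3\pi\sqrt{-1}/4}$,
$$
\Big|\frac{s-\omega}{s+\omega}\Big|^2=1+\frac{2\sqrt2\rho\omega}{\rho^2+\omega^2-\sqrt2\rho\omega}\le1+6\min\Big\{\frac\rho\omega,\frac\omega\rho\Big\}.
$$
Moving the Laplace inversion contour to these rays, we bound the impulse response $h$ of $H$ by
$$
|h(t)|\le\frac{\|H\|_1}\pi\int_0^\infty e^{3\ell\,\Sigma(\rho)-\rho t/\sqrt2}d\rho,\qquad\Sigma(\rho)=\sum_i\min\Big\{\frac\rho{\omega_i},\frac{\omega_i}\rho\Big\}. \tag{22}
$$
If $\sum1/\omega_i<\infty$, then $\Sigma(\rho)=o(\rho)$ as $\rho\to\infty$, by dominated convergence. If $\omega_{i+1}\ge\alpha\omega_i$, then $\Sigma\le2\alpha/(\alpha-1)$, whatever the value of $\omega_1$.

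In either case, suppose that a sequence of designs has $\mathcal E_k\to C_{m,k}$. Since $\|H\|_1\le\mathcal E_k$, (22) bounds their impulse responses uniformly on compact subsets of $(0,\infty)$. No weak-∗ limit can then have an atom there. This contradicts Lemma 1(a) and (c), and proves the last result.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $1\le k\le n$. For a fixed increasing sequence of positive bandwidths, the observer (2), (6) satisfies*
$$
\lim_{p\to\infty}\ \inf_{W_2,\dots,W_p}\mathcal E_k=\mathcal E_k^*\qquad\text{if and only if}\qquad\sum_i\frac1{\omega_i}=\infty .
$$
*Moreover, for every $\alpha>1$ there is $c=c(n,q,\alpha)>0$ such that $\mathcal E_k\ge(1+c)\mathcal E_k^*$ for all $p$, all weights, and all bandwidths with $\omega_{i+1}\ge\alpha\omega_i$.*

## 4. Analytical verification

*Methodology.* We compare the designs on the disturbance estimate of a first-order plant. Here $n=q=k=1$, $r_w=r_d=1$ and $C_{2,1}=2$, and (7) can be evaluated or bounded by hand.

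*Standard ESO.* In this case $H=sL_1^2$. The two norms in (7) are $2\omega_1/e$ and $2/\omega_1$, so the best error is $4/\sqrt e$.

*Original selector, $p\ge2$.* By (11), $s-H=O(s^3)$ for any bandwidths, so the associated formula has $\int\phi\,d\tau=0$. By (13), $\phi(0)=-1$ and $\phi'(\tau)=-\mu([0,\tau])$. Since $\mu$ has total mass zero, $|\phi'|\le\|\mu\|/2$. The negative part of $\phi$ thus has integral at least $1/\|\mu\|$, and so does the positive part. Hence $\mathcal E_1\ge\|\mu\|+2/\|\mu\|\ge2\sqrt2$.

*Weighted selector.* For a design simpler than (16), take $p=10$, $\omega_i=3i/4$, and
$$
H=a^{-1}L_{10}(1-L_3\cdots L_9),\qquad a=\sum_{i=3}^9\omega_i^{-1}.
$$
Lemma 2 realizes this function, and $\|H\|_1\le2/a<1.129$. Since $H/s$ is the transform of a probability density, the second norm in (7) is the mean of that density:
$$
\frac1{\omega_{10}}+\frac1{2a}\Big(a^2+\sum_{i=3}^9\omega_i^{-2}\Big)<1.165 .
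$$

*Results.* The values are collected in Table 1.

**Table 1.** Worst-case disturbance estimation error for $n=q=1$.

| Observer type | $\mathcal E_1/\sqrt{r_wr_d}$ |
|---|---|
| Original selector, any $p\ge2$ and any bandwidths | at least $2\sqrt2\approx2.83$ |
| Standard ESO, best bandwidth | $4/\sqrt e\approx2.43$ |
| Weighted selector, the above design with $p=10$ | less than $2.30$ |
| Weighted selector, Theorem 2 | $2+O(p^{-2})$ |
| Limit for causal estimators | $2$ |

In this case no retuning of the original cascade matches even a single ESO, so the weights are necessary. This does not conflict with the simulations in [1], which use smooth disturbances and band-limited white noise rather than worst-case signals.

## 5. Conclusions

Under bounded noise and a bounded disturbance derivative, the cascade ESO can approach the best steady-state accuracy available to any causal estimator. Arithmetic bandwidths and a weighted selector are enough. In the unmeasured components, the resulting rate $p^{-2}$ cannot be improved within the class (18), and geometric tuning with a fixed ratio does not approach the limit. The design requires the ratio $r_d/r_w$, and its weights may be large. Their numerical conditioning, the transient peaking, and the exact constant in front of $p^{-2}$ remain open.

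## Appendix A. Optimal differentiation formulas

We prove Lemma 1, writing $C=C_{m,k}$. Part (a) is the classical duality of optimal recovery [15, 16], and spline extremals of (4) go back to [14]. Direct arguments are given for the exact statements used above.

**Part (a).** Embed $\mathcal D$ in $C_0[0,\infty)\times C_0[0,\infty)$, with the maximum norm, by $f\mapsto(f,f^{(m)})$. The functional $f^{(k)}(0)$ has norm at most $C$. The Hahn–Banach and Riesz theorems give (5) with cost at most $C$, at first with a measure in place of $\phi\,d\tau$. Integrating (13) $m$ times shows that this measure has a density, given by
$$
(-1)^m\phi(\tau)=\frac{(-1)^k\tau^{m-1-k}}{(m-1-k)!}-\int_{[0,\tau]}\frac{(\tau-v)^{m-1}}{(m-1)!}\,d\mu(v). \tag{A.1}
$$
One-sided mollification, the cutoff $\chi(\tau/R)$ and dominated convergence extend any formula to all $f$ with $f$ and $f^{(m)}$ bounded. Applying it to an extremal function shows that its cost is at least $C$.

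Finally, a sequence of formulas of bounded cost has a weak-∗ convergent subsequence, as pairs of measures. Identity (5) passes to the limit, and the cost is lower semicontinuous. The second limit measure again has the density (A.1). This proves (a).

**Part (b).** We use a hole-filling argument [22]. For an optimal formula, let
$$
U(T)=|\mu|((T,\infty))+\int_T^\infty|\phi|\,d\tau,\qquad T\ge0 .
$$
Multiply $\phi$ by a translate of a fixed smooth cutoff, equal to $1$ up to $T+\frac13$ and to $0$ from $T+\frac23$ on. Define a new measure by (13). The new formula agrees with the old one on $[0,T]$ and vanishes on $[T+1,\infty)$.

On a unit interval, the $L^1$ norms of $\phi',\dots,\phi^{(m-1)}$ are at most a constant times the sum of the $L^1$ norm of $\phi$ and the variation of $\phi^{(m-1)}$. By the Leibniz rule, the new cost on $(T,T+1)$ is thus at most $K(U(T)-U(T+1))$, where $K>1$ depends only on $m$. Optimality gives $U(T)\le K(U(T)-U(T+1))$, that is,
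$$
U(T+1)\le(1-1/K)\,U(T).
$$
This is the exponential decay. The cutoff argument now extends (5) to every $f$ with bounded $f^{(m)}$, since such an $f$ and its derivatives grow at most polynomially.

**Part (c).** Let $k\ge1$, let $f_*$ be extremal, and let $(\mu,\phi)$ be optimal. Applying (5) to $f_*$ gives equality in the cost bound. Therefore
$$
d\mu=f_*\,d|\mu|,\qquad|f_*|=1\text{ on }\operatorname{supp}\mu,\qquad f_*^{(m)}=\operatorname{sign}\phi\ \text{ a.e. on }\{\phi\ne0\}. \tag{A.2}
$$
By continuity of $f_*$, a bounded interval splits into finitely many pieces on which $\mu$ has one sign. On each piece $\phi^{(m-1)}$ is monotone. Successive integration shows that $\phi$ is piecewise monotone. Thus $\{\phi\ne0\}$ meets a bounded interval in finitely many intervals.

On each of these, $f_*$ is a polynomial of degree $m$, and so has finitely many contact points. In $(0,\infty)$ the support of $\mu$ lies in that of $\phi$. It therefore consists of atoms $\tau_1<\tau_2<\cdots$, finitely many in each bounded interval. There is at least one, because $\int\tau^kd\mu=k!$.

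**Part (d).** We first find an extremal $f_*$ such that every optimal formula has an atom at one of its regular contact points.

For $m=2$, let $f_*$ equal $1-(\tau-2)^2/2$ on $[0,3]$, $(\tau-4)^2/2$ on $[3,4]$, and $0$ afterwards. It has $f_*'(0)=2$, while the formula
$$
f'(0)=\tfrac12\big(f(2)-f(0)\big)-\int_0^2\big(1-\tfrac\tau2\big)f''\,d\tau
$$
has cost $2$. So $f_*$ is extremal. Its only positive contact point is $2$, which is regular, and the claim follows from (c) and (A.2).

For $m\ge3$, take any extremal $f_*$. Suppose that an optimal formula has no atom at a regular point. Then $f_*'(\tau_j)=f_*''(\tau_j)=0$ for all $j$. Fix an atom $\tau_J$.

The spline $\phi$ does not vanish on any subinterval of $(0,\tau_J)$, since truncating the formula there would lower its cost. Let $Z<\infty$ be the number of its zeros in $(0,\tau_J)$. By (A.2), $f_*^{(m-1)}$ has at most $Z+1$ zeros in $[0,\tau_J]$. By Rolle's theorem, $f_*''$ has at least $2J-1$ zeros there, and $f_*^{(m-1)}$ has at least $2J-m+2$. Hence
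$$
Z\ge2J-m+1. \tag{A.3}
$$

For $0\le j\le m-2$, let $Z_j$ count the connected components of the zero set of the continuous function $\phi^{(j)}$ in $[0,\tau_J]$. Between two consecutive components for $\phi^{(j-1)}$, the function $\phi^{(j)}$ takes both signs. So at least $Z_{j-1}-1$ of its components contain neither endpoint. Also $Z_{m-2}\le J$, because $\phi^{(m-2)}$ is piecewise linear with $J$ pieces. It follows that $Z\le J+m-2$, and (A.3) gives $J\le2m-3$.

There are thus finitely many atoms, and we may take $\tau_J$ to be the last. Beyond it $\phi$ is an integrable polynomial, hence zero. Therefore $\phi,\dots,\phi^{(m-2)}$ all vanish at $\tau_J$. None of them vanishes identically just to the left of this atom, so the two endpoints never belong to the same component. By (A.1), all but one of these functions also vanish at $0$. The endpoints thus add $2m-3$ components to the count, and (A.3) gives
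$$
J\ge Z_{m-2}\ge Z-(m-2)+(2m-3)\ge2J .
$$
This is impossible, and the claim is proved.

Let $\Gamma$ be the set of contact points of $f_*$ that are not regular. It is closed, because regular points are isolated in the contact set. Suppose that
$$
|f^{(k)}(0)|\le C\max\Big\{\sup_\Gamma|f|,\ \|f^{(m)}\|_\infty\Big\}\qquad\text{for all }f\in\mathcal D .
$$
The argument of (a) would then give an optimal formula whose measure is carried by $\Gamma$, contrary to the claim.

So the inequality fails. After scaling, some $f_1\in\mathcal D$ has $f_1^{(k)}(0)>C$, $|f_1^{(m)}|\le1$, and $|f_1|<1$ on $\Gamma$. The corresponding set $\Theta$ is compact and disjoint from $\Gamma$. It consists of regular, hence isolated, contact points, and is therefore finite. ∎
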